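# Exact duality for scalar convex differential inclusions of parabolic type without a Slater condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Mahmudov constructed a dual problem for convex parabolic differential inclusions and showed that the direct and dual values agree whenever his sufficient optimality conditions hold. We ask whether they can differ otherwise. We consider a scalar autonomous inclusion, given by a closed convex mapping with open domain together with arbitrary constant bounds on the state. The spatial domain and the coefficients are smooth, the lateral data vanish, and the cost is convex and superlinear. We prove that the two values agree as soon as there is one admissible solution that is classical up to the lateral boundary. No strict feasibility is needed. The theorem fails for systems of two equations. Without an admissible classical solution it can fail through incomplete blow-up.

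**Mathematics Subject Classification** 49N15, 49K20, 35R70, 35B44

**Keywords** Parabolic inclusion · Duality gap · State constraints · Classical solution · Conjugate inclusion

## 1 Introduction

Mahmudov [1] studied the minimization of a convex integral over the classical solutions of an inclusion $Lx-x_t\in a(x)$ with convex graph. He constructed a dual problem, also posed in classical functions, and proved that its value does not exceed the direct one. Equality was obtained when the conjugate inclusion has a classical solution. Under state constraints this is a strong requirement, since the multipliers are in general measures. The choice of classical rather than generalized solutions is treated in [1] as a matter of convenience. We ask whether that choice can open a duality gap.

The usual theorems exclude a gap by a Slater condition or a stability assumption [2]. Assumptions of the same kind give qualified optimality conditions in parabolic problems with state constraints [3,4]. Without them, duality naturally gives the value of a relaxed problem [5], or a criterion for weak solvability [6]. The return to classical solutions is then a question of density in a convex set, and such density can fail [7].

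For parabolic inclusions the Slater condition can fail in a substantial way. A future contact with the state bounds can force all admissible solutions to coincide in one part of the cylinder while leaving them free in the rest (Example 4.1). An approximating solution must then be exact in the first part and smooth across its boundary.

The paper has two parts. In Sect. 3 we describe the rigid set and prove that classical solutions, if there are any, are uniformly dense among strong solutions. This is the main step. We know of no earlier result of this kind without strict feasibility, even for a linear heat equation with constant bounds on the control and the state. In Sect. 4 we deduce that, under assumptions (A1) and (A2) below, one classical solution is enough for exact duality. The sufficient conditions of [1] are then also necessary, up to an arbitrarily small integral error. Examples show that neither the scalar character of the state nor the existence of a classical solution can be dropped.

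Several devices are borrowed. Passing to a solution with maximal slack is the idea of facial reduction [8]. Logarithmic cut-offs are familiar from spectral synthesis [9]. The penalization and the quadratic growth argument come from obstacle problems [10,11]. The concave truncation in Sect. 4 is adapted from [12].

## 2 Basic facts and formulation of the problem

Let $G\subset R^n$ be a bounded connected open set with $C^\infty$ boundary. Put
$$D=(0,1)\times G,\qquad D'=(0,1)\times\overline G,\qquad z=(t,\tau).$$
Let $L=\sum\partial_i(d_{ij}(\tau)\partial_j)$ be uniformly elliptic, with $d_{ij}=d_{ji}\in C^\infty(\overline G)$, and let $H=\partial_t-L$. The gradient $\nabla$ is taken in $\tau$, and $|p|_d^2=\sum d_{ij}p_ip_j$. Given $\alpha\in C(\overline G)$ vanishing on $\partial G$, the problem is
$$I(x)=\int_D g(x(z),z)\,dz\to\inf,\tag{1}$$
$$Lx-x_t\in a(x)\quad\text{in }D,\tag{2}$$
$$x(0,\cdot)=\alpha,\qquad x=0\ \text{ on }(0,1)\times\partial G.\tag{3}$$
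We make two assumptions.

**(A1)** The mapping $a$ is the restriction, to a closed and possibly unbounded interval, of a mapping $a_0:R\to2^R$ with closed convex graph and open domain.

**(A2)** The function $g$ is continuous on $R\times\overline D$ and convex in its first variable, and $g(r,z)/|r|\to\infty$ uniformly as $|r|\to\infty$.

With $J=\operatorname{dom}a$, inclusion (2) reads
$$x\in J,\qquad \varphi(x)\le Hx\le\psi(x),\tag{4}$$
where $\varphi$ is convex and $\psi$ is concave. Each of them is either identically infinite or locally Lipschitz on $J$. Either $\varphi<\psi$ throughout $J$, or $\varphi=\psi$ is affine.

A *classical solution* is a function $x\in C(\overline D)\cap C^{1,2}(D')$ with $x(\overline D)\subset J$ that satisfies (2) and (3). We write $\inf I$ for the infimum over these solutions.

Let $\mathcal X$ consist of the functions in $C^{1,2}(\overline D)$ that vanish for $t=1$ and for $\tau\in\partial G$. Let $g^*$ be the conjugate of $g$ in its first variable, and put
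$$\Omega_a(q,p)=\inf\{-rq+vp:\ v\in a(r)\}.$$
The dual problem of [1] is to maximize
$$I_*(x^*,u^*)=\int_D\big[\Omega_a(q,x^*)-g^*(u^*,z)\big]dz-\int_Gx^*(0,\tau)\alpha\,d\tau,\qquad q=Lx^*+x_t^*-u^*,$$
over $x^*\in\mathcal X$ and $u^*\in C(\overline D)$. For a classical solution $x$, integrating by parts over $\varepsilon<t<1-\varepsilon$ and letting $\varepsilon\to0$ gives
$$I(x)-I_*(x^*,u^*)=\int_D\big[-xq-x^*Hx-\Omega_a(q,x^*)\big]+\int_D\big[g(x,z)+g^*(u^*,z)-xu^*\big].\tag{5}$$
Both integrands are nonnegative, so $\sup I_*\le\inf I$. Their vanishing is the sufficient condition of [1].

We use the standard parabolic $W^{1,2}_p$ estimates, the strong maximum principle and Hopf's lemma [13]. We also use Kato's inequality: if $y,f\in L^1_{\rm loc}$, $Hy\ge f$, and $\Theta$ is concave, nondecreasing and Lipschitz, then $H\Theta(y)\ge\Theta'(y)f$ in distributions. It yields the comparison principle for bounded distributional sub- and supersolutions of equations with a Lipschitz nonlinearity.

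**Lemma 2.1** *Let $Q=(t_1,t_2)\times G$, let $\varphi$ be $\Lambda$-Lipschitz on $R$, and let $0\le f\in L^\infty(Q)$. Suppose that bounded functions $\underline u\le\overline u$ satisfy*
$$H\underline u\le\varphi(\underline u)+f,\qquad H\overline u\ge\varphi(\overline u)$$
*in distributions. Suppose also that $\underline u\le h_1$ and $\overline u\ge h_2$, where $h_1,h_2\in C(\overline Q)$ have the same values on the parabolic boundary. Then there is $u\in C(\overline Q)$ with these boundary values such that*
$$\underline u\le u\le\overline u,\qquad 0\le Hu-\varphi(u)\le f,$$
*and $Hu-\varphi(u)=f$ a.e. on $\{u<\overline u\}$.*

*Proof* Solve $Hu_\varepsilon=\varphi(u_\varepsilon)+f\min\{1,(\overline u-u_\varepsilon)_+/\varepsilon\}$ with the given boundary values. By comparison, $\underline u-\varepsilon e^{\Lambda t}\le u_\varepsilon\le\overline u$. Hence the right-hand sides are uniformly bounded, and a subsequence of $u_\varepsilon$ converges uniformly as $\varepsilon\to0$. The limit has the stated properties. ∎

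## 3 Density of classical solutions of differential inclusions of parabolic type

In this section $x_0$ is a classical solution, $J=[m,M]$ is compact with $m<M$, and $\varphi<\psi$ are finite on $J$. We extend them to $R$ with a common Lipschitz constant $\Lambda\ge1$. For later use we also allow one of $\varphi,\psi$ to be a continuous function of $t\in(0,1)$ alone, provided that $\psi-\varphi\ge1$ and $x_0$ satisfies the corresponding inequality in (4) strictly.

A *strong solution* is a function in $C(\overline D)$ that satisfies (3), satisfies (4) a.e., and lies in $W_p^{1,2}$ on compact subsets of $D'$ for every $p<\infty$. The set $S$ of strong solutions is convex and closed under uniform convergence.

**Theorem 3.1** *Under these assumptions, every strong solution is a uniform limit on $\overline D$ of classical solutions.*

Topological notions below refer to $D'$. Distances are parabolic, $|z-z'|=\max\{|t-t'|^{1/2},|\tau-\tau'|\}$. We write $d_F$ for the distance to a set $F$, and $B(F,r)=\{d_F<r\}$. Let $\mathbf e$ solve $-L\mathbf e=1$ in $G$, $\mathbf e=0$ on $\partial G$. It is comparable to the distance to $\partial G$.

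The *slacks*
$$\sigma_-(w)=Hw-\varphi(w),\qquad\sigma_+(w)=\psi(w)-Hw$$
are concave in $w$, and
$$\sigma_-(w-\eta)\ge\sigma_-(w)-(H+\Lambda)\eta\qquad\text{if }\eta\ge0.\tag{6}$$
We say that $w$ *dominates* $x_0$ if the four functions $\sigma_\pm(w)$, $w-m$, $M-w$ are at least a fixed positive multiple of the corresponding functions for $x_0$.

For $w\in S$, let $U(w)$ be the open set of points near which, for some $c>0$,
$$\sigma_\pm(w)\ge c,\qquad m+c\mathbf e\le w\le M-c\mathbf e.$$
Put $U=\bigcup_{w\in S}U(w)$ and $\Gamma=D'\setminus U$. Call $u\in S$ *maximal* if it dominates $x_0$ and $U(u)=U$. Countably many sets $U(w)$ cover $U$, so a convex series gives a maximal solution. Convex combinations with it show that maximal solutions are dense in $S$.

Adding a small multiple of $\mathbf e$ times a cut-off, with the appropriate sign, shows that
$$\sigma_\pm(w)\ge c>0\text{ near }z\text{ for some }w\in S\quad\Longrightarrow\quad z\in U.\tag{7}$$
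Since $\sigma_-(x_0)+\sigma_+(x_0)>0$, the set $\Gamma$ is therefore the disjoint union of the closed sets $\Gamma_\pm=\Gamma\cap\{\sigma_\pm(x_0)=0\}$. If $\varphi$ or $\psi$ is a function of $t$ as allowed above, the corresponding set is empty. Fix a maximal $u$ and put
$$Z_-=\Gamma_-\cap D\cap\{u=m\},\qquad Z_+=\Gamma_+\cap D\cap\{u=M\},\qquad Z=Z_-\cup Z_+.$$
The substitution $x\mapsto-x$ interchanges the two signs. We therefore give all local arguments for $\Gamma_-$, and write $v=x_0-m$. By domination, $v=0$ on $Z_-$.

**Lemma 3.1** *If $v$ and $\nabla v$ vanish at a point of $\Gamma_-$, then $\varphi(m)<0$. Near every lateral boundary point of $\Gamma_-$ we have $v\ge c\mathbf e^2$. In particular, $Z$ is closed in $D'$.*

*Proof* Suppose $\varphi(m)\ge0$. Then $(H+\Lambda)v\ge0$, so the strong maximum principle or Hopf's lemma gives $v=0$ at all earlier times. Hence $m=0$, $\alpha=0$ and $\varphi(0)=0$. For small $\varepsilon>0$, the solution of $Hw=\Lambda w+\varepsilon$ with zero data lies in $S$ and has both slacks positive. By (7), $\Gamma$ is empty, a contradiction.

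The second assertion is clear unless $v$ and $\nabla v$ vanish at the boundary point. In that case $m=0$, and $v_t$ and the tangential second derivatives vanish there. So do the mixed derivatives, because the inward normal derivative has a minimum there. Since $Lv=-\varphi(m)>0$ at this point, the second normal derivative is positive nearby. This gives $v\ge c\mathbf e^2$. ∎

**Lemma 3.2**

(i) *Every $z_0=(t_0,\tau_0)\in\Gamma\setminus Z$ has a neighbourhood whose part in $\{t\le t_0\}$ lies in $\Gamma$. Consequently, every path from $U$ to $\Gamma$ along which time is nondecreasing meets $Z$.*

(ii) *All strong solutions coincide with $x_0$ on $\Gamma$.*

(iii) *If $w\in S$ and $y=w-x_0$, then on compact subsets of $D'$*
$$|y|\le Cd_\Gamma^2,\qquad|\nabla y|\le Cd_\Gamma.\tag{8}$$

*Proof* (i) Let $z_0\in\Gamma_-\setminus Z$. Take a small cylinder $Q=(t_1,t_2)\times G'$, with $t_1<t_0<t_2$, on which $\sigma_+(u)\ge c$ and $u-m\ge c\mathbf e^2$. If $\tau_0\in G$, let $G'$ be a ball about $\tau_0$ and put $h=1$. Otherwise, let $G'\subset G$ be a smooth domain agreeing with $G$ near $\tau_0$. In this case let $h$ solve $Lh=0$ in $G'$, with smooth nonnegative boundary values equal to $0$ near $\tau_0$ and to $1$ on $\partial G'\cap G$.

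Suppose that $f=\min\{\sigma_-(u),1\}$ is not a.e. zero in $Q\cap\{t<t_0\}$. Solve $(H+\Lambda)\zeta=f$ in $Q$ with zero data, and put $r=\zeta-\delta h$. For small $\delta>0$ we have $r(z_0)>0$ in the interior case. In the boundary case, Hopf's lemma gives $r>0$ and $|\nabla r|\ge c$ in $Q$ near $z_0$.

Let $\theta(t)\ge0$ be smooth and nonincreasing, zero near $t_2$, with $\theta'(t_0)<0$. The function $\eta=\theta r_+^2$, extended by zero, satisfies $\eta\le C\mathbf e^2$ and has bounded $H\eta$. Moreover,
$$(H+\Lambda)\eta\le2\theta r_+f+\theta'r_+^2-2\theta\mathbf 1_{\{r>0\}}|\nabla r|_d^2.$$
By (6), $u-\varepsilon\eta\in S$ for small $\varepsilon$, and both its slacks have positive lower bounds near $z_0$. This contradicts (7).

Thus $\sigma_-(u)=0$ a.e. in $Q\cap\{t<t_0\}$, which proves the first assertion. The second follows by considering the first point of the path that lies in $\Gamma$.

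(ii) The function $y=u-x_0$ vanishes on $Z$ and on the parabolic boundary. Suppose $e^{-2\Lambda t}|y|$ has a positive supremum on $\Gamma\cap\{t\le T\}$ for some $T<1$. It is attained at a point $z_0\in D\cap\Gamma\setminus Z$. A backward neighbourhood of $z_0$ lies in $\Gamma$. By the proof of (i) and domination, $u$ and $x_0$ solve the same equation there, so $|Hy|\le\Lambda|y|$. This contradicts the maximum principle. Since maximal solutions are dense, (ii) follows. In particular, $Z$ does not depend on $u$.

(iii) Put $V=w-m\ge0$. We first show that
$$V(z)\le C|z-z_1|^2,\qquad z_1\in Z_-,\tag{9}$$
locally uniformly in $z_1$. Otherwise there are points $z_j$ in a compact subset of $Z_-$ and radii $r_j\to0$ such that $r^{-2}\sup_{B(z_j,r)}V$ tends to infinity at $r=r_j$ and is no larger for $r_j\le r\le r_0$, with $r_0$ fixed. Rescale about $z_j$ and divide by $\sup_{B(z_j,r_j)}V$. As $HV$ is locally bounded, a subsequence converges to a nonzero, nonnegative entire solution of a constant-coefficient heat equation. The limit has quadratic growth and vanishes at the origin. It is a polynomial, and it vanishes for $t\le0$ by the strong maximum principle. This is impossible.

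Now let $z\in U$ and $z_1=(t_1,\tau_1)\in\Gamma$. If $t\le t_1$, join $z$ to $z_1$ by a path of diameter at most $C|z-z_1|$ with nondecreasing time. The path meets $Z$, so (9), applied to $w$ and to $x_0$, gives $|y(z)|\le C|z-z_1|^2$. In particular, $|y(t_1,\tau)|\le C|\tau-\tau_1|^2$. Comparison with $C|\tau-\tau_1|^2+C'(t-t_1)$ extends the estimate to $t>t_1$. The gradient bound follows from the scaled interior and boundary estimates. ∎

Call $t_0$ a *critical time* if $\partial U\setminus Z$ meets $\{t=t_0\}$. These are the times at which a part of $\Gamma$ is released. The next lemma describes the rest of $\partial U$ and provides barriers along it.

**Lemma 3.3** *The critical times are locally finite in $(0,1)$. Every $z_0=(t_0,\tau_0)\in Z_-$ has arbitrarily small compact neighbourhoods $N$, called boxes, with the following properties.*

(i) *There are an open set $N^\circ$ with $z_0\in N^\circ\subset N$, a compact set $E_N\subset N\cap\{v>0\}$, a constant $c_N>0$, and functions $\eta_\delta$, $0<\delta<1$. These functions are bounded in $C^{1,2}$ uniformly in $\delta$, are supported in $\operatorname{int}N\cap\{v>0\}$, and satisfy*
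$$0\le\eta_\delta\le v,\qquad(H+\Lambda)\eta_\delta\le0\ \text{ off }E_N,$$
$$\eta_\delta>0\ \text{ and }\ (H+\Lambda)\eta_\delta\le-c_N\quad\text{on }N^\circ\cap\{v>3\delta\}.$$

(ii) *Put $U_N=U\cap N$ if $t_0$ is not critical, and $U_N=U\cap N\cap\{t\le t_0\}$ if it is. Then $v>0$ on $U_N$, and $K\cap U_N$ is compact for every compact $K\subset\{v>0\}$.*

*Proof* By Lemma 3.1, $Lv(z_0)=-\varphi(m)>0$. After a rotation, $\partial_n^2v>0$ near $z_0$. Choose a rectangular box $N$, first thin in $\tau_n$ and then so small in the other variables that $v>0$ on its two faces perpendicular to the $\tau_n$-axis. We always require that, on $N$,
$$\sigma_+(x_0)>0,\qquad x_0<\tfrac12(m+M),\qquad(H+\Lambda)v\le-2c_N<0.$$
Each segment of $N$ parallel to the $\tau_n$-axis contains at most one zero of $v$. Hence every point of $N\setminus Z$ is joined to one of the two faces by such a segment avoiding $Z$. By Lemma 3.2(i), the point lies in $U$ exactly when the end of this segment does.

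By the same lemma, $U$ meets each face in a set of the form $\{t>\text{const}\}$. The same holds for a small cylinder about any point outside $Z$. Thus $\partial U\setminus Z$ locally occupies at most two times, and local finiteness follows by compactness. From now on, boxes contain no critical time other than possibly $t_0$.

(i) Take a smooth convex $\Phi$ with $\Phi(s)=0$ for $s\le1$ and $\Phi(s)=s-2$ for $s\ge3$. Then $0\le s\Phi'-\Phi\le3\Phi'$. Let $\vartheta$ be a cut-off supported in $\operatorname{int}N$ and equal to $1$ on an open set $N^1\ni z_0$. Let $q$ be the square of a smooth function, zero on a smaller neighbourhood $N^\circ$ and positive on $N\setminus N^1$, scaled so that $3|Hq|\le c_N$. Put
$$s=\frac v{q+\delta},\qquad\eta_\delta=\vartheta\,(q+\delta)\Phi(s),\qquad E_N=\{z\in N\setminus N^1:\ v\ge q\}.$$
On $N^1$ we have $\eta_\delta\le v\Phi'$ and
$$H\eta_\delta=\Phi'Hv+(\Phi-s\Phi')Hq-\Phi''\frac{|\nabla v-s\nabla q|_d^2}{q+\delta}.$$
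Therefore $(H+\Lambda)\eta_\delta\le-c_N\Phi'$ there. Near a point outside $N^1\cup E_N$, the function $\eta_\delta$ vanishes. The uniform $C^{1,2}$ bound follows from $|\nabla v|^2\le Cv$ and $|\nabla q|^2\le Cq$, which hold for nonnegative $C^2$ functions.

(ii) In the time range defining $U_N$, each face lies wholly in $U$ or wholly in $\Gamma$. If both lie in $\Gamma$, then $U_N$ is empty. If exactly one does, every segment between the faces meets $Z$. Its only zero of $v$ then lies in $Z$, so $v>0$ on $U_N$.

If both lie in $U$, then $N\setminus Z\subset U$ by Lemma 3.2(i), and so $E_N\subset U(u)$. By (6), $u-\kappa\eta_\delta\in S$ for a small $\kappa>0$ independent of $\delta$. The limit as $\delta\to0$ is a strong solution equal to $u-\kappa v$ on $N^\circ$, where both its slacks have positive lower bounds. This contradicts (7).

Finally, a limit point of $K\cap U_N$ outside $U_N$ would lie in $\partial U\setminus Z$. Its time would be $t_0$, and $t_0$ would be critical. Lemma 3.2(i) excludes such a limit point. ∎

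We now turn to approximation. In countable constructions, the $j$th correction is always taken smaller than $\varepsilon2^{-j}$, both uniformly and in $W_j^{1,2}$. This preserves continuity on $\overline D$ and the regularity required of strong solutions.

**Lemma 3.4** *Let $O$ be open, and let $w\in S$ be of class $C^{1,2}$ in $O\setminus F$, where $F\subset U(w)$ is closed in $O$. Then $w$ is a uniform limit of strong solutions $\tilde w$ that are $C^{1,2}$ in $O$, equal $w$ outside a prescribed neighbourhood of $F$, and satisfy $U(\tilde w)\supset U(w)$.*

*Proof* Take cut-offs $\vartheta_j\ge0$, locally finite in $O$, with $\sum\vartheta_j\le1$ and with equality near $F$. Choose their supports compact in $O\cap U(w)$ and inside the prescribed neighbourhood. On a time slab around $\operatorname{supp}\vartheta_j$, solve $Hw_j=f_j$ with the parabolic boundary values of $w$, where $f_j$ is a smooth local average of $Hw$. Then $w_j$ is smooth on $\operatorname{supp}\vartheta_j$. As the averaging radius shrinks, $w_j-w\to0$ in every $W_p^{1,2}$, and hence uniformly together with its gradient.

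Put $\tilde w=w+\sum\vartheta_j(w_j-w)$. Up to arbitrarily small local errors, $H\tilde w$ is a convex combination of $Hw$ and the $f_j$. The inequalities defining $U(w)$ have continuous bounds and locally uniform margins, so they persist. ∎

Write $[H,\chi]y=H(\chi y)-\chi Hy$. For a closed set $F\subset\Gamma$, let $\rho_F$ be a regularized version of $d_F^2$. Thus $\rho_F$ is comparable to $d_F^2$ and smooth off $F$, with $|\nabla\rho_F|^2\le C\rho_F$ and $|H\rho_F|\le C$. For $y$ as in (8), two kinds of cut-off are available on compact sets.

- An *ordinary cut-off* is $0$ on $B(F,r)$ and $1$ outside $B(F,2r)$. Its commutator $[H,\chi]y$ is bounded independently of $r$.
- A *logarithmic cut-off* is $\chi=h(\log\rho_F/\log\varepsilon)$, where $h$ is smooth and decreases from $1$ to $0$ on $[1,2]$. It is $0$ near $F$ and $1$ outside a shrinking neighbourhood of $F$, and $|[H,\chi]y|\le C/|\log\varepsilon|$.

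Call the nonempty sets $P=\Gamma_\pm\cap\{t=t_0\}$, with $t_0$ critical, the *critical slices*, and let $\Sigma$ be their union. Choose $R=R(P)$ so that the closures of the sets $B(P,3R)$ are compact, pairwise disjoint and locally finite. For $P\subset\Gamma_\mp$, require also that $\sigma_\pm(x_0)>0$ on this closure.

Cover $P\cap Z$ by finitely many sets $N^\circ$, using boxes about points of $P$ that lie in $B(P,R/2)$. These are the *boxes of $P$*. Cover $\partial U\setminus\Sigma\subset Z$ by sets $N_j^\circ$, using boxes $N_j$ about its points that are locally finite in $D'\setminus\Sigma$ and satisfy $\operatorname{diam}N_j<\operatorname{dist}(N_j,\Sigma)$. The set
$$E_0=\Big(U\setminus\bigcup_jN_j^\circ\Big)\cup\bigcup_N(E_N\cap U_N),$$
where the last union runs over boxes of both families, lies in $U$ and is closed in $D'\setminus\Sigma$.

Call $w\in S$ *prepared* if it dominates $x_0$, is $C^{1,2}$ off $\Sigma$, equals $x_0$ near $\Gamma\setminus\Sigma$, and satisfies $E_0\subset U(w)$.

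**Lemma 3.5**

(i) *Prepared solutions are dense in $S$.*

(ii) *Let $w$ be prepared, let $P\subset\Gamma_-$, and let $E\subset U\cap\overline{B(P,r)}$ be compact, with $r\le R$. There are functions $b\ge0$, arbitrarily small in $C^{1,2}$ and supported in a fixed compact subset of $U\cap B(P,3r)$, such that $w-b$ is prepared, $E\subset U(w-b)$, and $b\ge c\mathbf e$ on $E$ for some $c>0$.*

*Proof* (i) Let $u$ be maximal and $y=u-x_0$. Let $\eta_j$ be $\mathbf 1_U$ times the barrier of $N_j$, with a parameter $\delta_j$ to be chosen last. By Lemma 3.3(ii), $\eta_j\in C^{1,2}$. We put
$$w=x_0+\chi y-\sum_j\kappa_j\eta_j,$$
with the sign reversed for boxes about $Z_+$. Boxes of opposite types are disjoint.

First choose the $\kappa_j>0$ small, independently of the $\delta_j$. The barriers together are to use less than half of the slack $\sigma_-(u)$ on the sets $E_{N_j}\cap U$. They are also to use less than half of the lower bounds for $\sigma_+$ and for the distance to $m$ that domination gives for $x_0$ and $u$.

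Next put $\chi=1-\sum\vartheta_j(1-\chi_j)$. Here $\vartheta_j\ge0$ is supported in $N_j^\circ$, and $\sum\vartheta_j\le1$ with equality near $\partial U\setminus\Sigma$. The $\chi_j$ are logarithmic cut-offs for $\Gamma$. Choose them so that $\chi=1$ near $E_0$ and $|[H,\vartheta_j(1-\chi_j)]y|\le\kappa_jc_{N_j}/2$, and so that these errors together use less than half of the remaining upper slack. Then $\chi y=0$ near $\Gamma\setminus\Sigma$.

Finally choose $\delta_j$ so that $v>3\delta_j$ on the compact set $N_j\cap\operatorname{supp}(\chi y)\subset U_{N_j}$. By concavity,
$$\sigma_\pm(x_0+\chi y)\ge(1-\chi)\sigma_\pm(x_0)+\chi\sigma_\pm(u)-|[H,\chi]y|.\tag{10}$$
Together with (6), this shows that $w\in S$ and that $U(w)$ contains $E_0$ and $F=\operatorname{supp}(\chi y)\setminus\Sigma$. Apply Lemma 3.4 with $O=D'\setminus\Sigma$. A convex combination giving a small weight to $x_0$ then ensures domination.

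(ii) The compact set $E\setminus U(w)$ is covered by finitely many $N_j^\circ$, all contained in $B(P,2r)$. Subtract from $w$ a small multiple of the sum of their barriers $\mathbf 1_U\eta_\delta$, with $\delta$ so small that $v>3\delta$ on each $E\cap N_j$. Since $E_0\subset U(w)$, the result $w'$ is prepared and $E\subset U(w')$. Now subtract a small multiple of $\vartheta\mathbf e$, where the cut-off $\vartheta$ equals $1$ on $E$ and is supported in $U(w')\cap B(P,3r)$. ∎

It remains to treat the critical slices. Just after a critical time there may be too little slack to absorb the error of a cut-off. We first approximate while ignoring the upper bound on $Hx$, and then restore that bound by averaging.

**Lemma 3.6** *Let $w$ be prepared, $y=w-x_0$ and $\mu=\min\{v,\rho_\Gamma\}$, and let $P\subset\Gamma_-$ be a critical slice. There is a constant $C$ such that, for all small $\kappa,r>0$, there is a continuous function $\bar y$ with zero initial and lateral values, of class $C^{1,2}$ in $B(P,3R)$, for which*

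(i) *$-v\le\bar y\le y_+$ and $\sigma_-(x_0+\bar y)\ge0$;*

(ii) *$\bar y=0$ near $\Gamma\cap B(P,3R)$, and $\bar y=y$ outside $B(P,R/2)$;*

(iii) *$\bar y\ge-C\mu$ in $B(P,3R)$, and outside $B(P,3r)$*
$$0\le y-\bar y\le C\kappa\mu,\qquad\sigma_-(x_0+\bar y)\ge\sigma_-(w)-C\kappa.$$

*Proof* Let $t_0$ be the time of $P$.

*Step 1: a supersolution up to a time slightly after $t_0$.* Take a logarithmic cut-off $\chi$ for $P$, equal to $1$ outside $B(P,r)$, with $|[H,\chi]y|\le\kappa c_N$ for every box $N$ of $P$. Let $K$ be the intersection of $\operatorname{supp}y$ with the support of the derivatives of $\chi$.

Since $w$ is prepared, $K\cap\{t\le t_0\}$ is a compact subset of $U$. For small $r$, Lemma 3.2(i) shows that it is covered by the sets $N^\circ$ of the boxes of $P$. By Lemma 3.3(ii), $v>3\delta$ on it for some $\delta>0$. Let $\eta$ be the sum of the barriers $\eta_\delta$ of these boxes.

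The set $\operatorname{supp}\eta\cap U\cap\{t\le t_0\}$ is compact. Choose a cut-off $\beta$, compactly supported in $U$, that equals $1$ near this set, and put
$$\zeta=\chi y-\kappa\beta\eta.$$
For small $r$, the following statements hold in $\{t\le t_0\}$. By compactness they also hold in $\{t\le t_1\}$ for some $t_1>t_0$.

- The function $\beta$ is locally equal to $0$ or $1$ near $\operatorname{supp}\eta$.
- On $K$ we have $\beta=1$ and $v>3\delta$, and the sets $N^\circ$ cover $K$.
- On $E_N\cap\operatorname{supp}(\beta\eta)$ we have $\chi=1$ and $\sigma_-(w)\ge c$, with $c>0$ independent of $\kappa,r,\delta$.

The last statement uses $E_0\subset U(w)$. By (6) and (10), with $w$ in place of $u$, we obtain $\sigma_-(x_0+\zeta)\ge0$ for $t\le t_1$ and small $\kappa$. Domination gives $\zeta\ge-v$.

We also have $\beta\eta\le C\mu$ for $t\le t_1$, uniformly in the parameters. The bound by $Cv$ is immediate. For the bound by $Cd_\Gamma^2$, take a point of $\Gamma$ nearest to $z$. If it is earlier than $z$, use Taylor's formula and the uniform $C^{1,2}$ bound. Otherwise, Lemma 3.2(i) and (9) give $v(z)\le Cd_\Gamma(z)^2$.

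*Step 2: the return to $y$.* Let $\theta(t)$ increase smoothly from $0$ to $1$ on a compact interval $T\subset(t_0,t_1)$. The closure $E$ of $\{y<\zeta,\ t\in T\}$ is a compact subset of $U\cap\overline{B(P,r)}$. Take $b\le\rho_\Gamma$ from Lemma 3.5(ii). Put $\omega=\varepsilon e^{\Lambda t}\mathbf e$, with $\varepsilon>0$ so small that $2\omega\le b$ on $E$. With $\Psi(s)=-\Phi(-s)$, define
$$s=\frac{y-b-\zeta}{\omega},\qquad A=\zeta+\omega\Psi(s),\qquad\bar y=(1-\theta)A+\theta y,$$
where $\bar y=y$ after $T$. The numerator of $s$ vanishes on the lateral boundary. Hence $s$ and $\nabla s$ are continuous up to that boundary off $P$, and the chain rule shows that $A$ is $C^{1,2}$ there.

Near $P$ we have $\zeta=b=0$, and $|y|\le\omega$ because $y/\mathbf e$ is continuous and vanishes on $P$. Thus $\bar y=0$ near $P$. Near the other points of $\Gamma\cap B(P,3R)$, all of $y,\zeta,b$ vanish. This proves the regularity of $\bar y$ and the first part of (ii).

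The function $\Psi$ is concave, $0\le\Psi'\le1$, and $\Psi-s\Psi'\ge0$. Also $H\omega\ge\Lambda\omega$. Hence
$$\begin{aligned}H(x_0+A)&\ge(1-\Psi')\varphi(x_0+\zeta)+\Psi'\varphi(w-b)+\Lambda\omega(\Psi-s\Psi')\\&\ge\varphi(x_0+\zeta+\omega s\Psi')+\Lambda\omega(\Psi-s\Psi')\ \ge\ \varphi(x_0+A).\end{aligned}$$
Moreover,
$$\min\{\zeta,y-b\}\le A\le\min\{\zeta,y-b+2\omega\}.$$
Thus $A\le y$ for $t\in T$, and the term $\theta'(y-A)$ in $H\bar y$ is nonnegative. This proves (i). With (8), it also gives $\bar y\ge-C\mu$. Outside $B(P,3r)$ we have $\bar y=y-(1-\theta)\kappa\beta\eta$, which gives the remaining assertions. ∎

*Proof of Theorem 3.1* By Lemma 3.5 it suffices to approximate a prepared solution $w$. Fix a critical slice $P\subset\Gamma_-$. We shall change $w$ arbitrarily little, on a compact subset of $O=B(P,3R)$, to a strong solution that is $C^{1,2}$ in $O$. The sets $O$ are disjoint, so doing this for every critical slice proves the theorem. Put $y=w-x_0$, and let $c>0$ bound $\sigma_+(w)$ and $\sigma_+(x_0)$ from below on $O$.

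*Averaging.* Take $\bar y_1,\dots,\bar y_\nu$ from Lemma 3.6, with $\kappa=1/\nu$ and radii $r_1>\dots>r_\nu$. Choose the radii successively so that $\bar y_k=0$ on $B(P,7r_{k+1})$ and $7r_{k+1}<r_k$. Let $\chi_k$ be an ordinary cut-off equal to $0$ on $B(P,3r_k)$ and to $1$ outside $B(P,6r_k)$. Put
$$\overline u=x_0+\frac1\nu\sum_k\bar y_k,\qquad W=x_0+\frac1\nu\sum_k\chi_ky.$$
Then $\sigma_-(\overline u)\ge0$. The commutators $[H,\chi_k]y$ have disjoint supports, so $\sigma_+(W)\ge c-C/\nu$ on $O$.

At each point, $\bar y_k-\chi_ky\ge-C\kappa\mu$ for all but at most one $k$. For the exceptional index, $\bar y_k-\chi_ky\ge-C\mu$, by Lemma 3.6(iii) and $y\ge-C\mu$. Therefore
$$\overline u\ge W-C_1\mu/\nu,$$
with $C_1$ independent of $\nu$ and of the radii. Also $\overline u-W\le\sup_{B(P,6r_1)}|y|$, and $\overline u=W$ outside a compact set $K\subset U\cap\overline{B(P,R/2)}$.

*Restoring the upper bound.* Let $\xi$ be the product of a fixed cut-off in $B(P,R)$ and a cut-off in $\rho_\Gamma/\delta$. Choose them so that $\xi=1$ on $K$ and $E=\operatorname{supp}\xi$ is compact in $U$. Then $|H(\xi\rho_\Gamma)|\le C$ independently of $\delta$. The function
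$$\underline u=W-\frac{C_1}\nu\min\{v,\xi\rho_\Gamma\}$$
satisfies $m\le\underline u\le\overline u$ for large $\nu$, and it equals $\overline u$ off $E$. By Kato's inequality, $H\underline u\le HW+C/\nu$.

For large $\nu$, Lemma 2.1 therefore applies on a time slab containing $O$, with
$$f=(\psi-\varphi)(W)-c/2\ \text{ in }O,\qquad f=\sigma_-(w)\ \text{ elsewhere}.$$
It gives a function $u'$ between $\underline u$ and $\overline u$. If $\nu$ is large and $r_1$ is small, then $u'$ and $W$ are as close to $w$ as we wish, and $\sigma_+(u')\ge c/4$ in $O$. Thus $u'\in S$. Outside $E$ we have $u'=W$, so $u'$ is $C^{1,2}$ in $O\setminus E$.

*Smoothing on $E$.* By Lemma 3.5(ii) there is a prepared $w_2$, equal to $w$ outside a compact subset of $O$, with $E\subset U(w_2)$. Apply Lemma 3.6 to $w_2$ with very small $\kappa$ and $r$. The resulting function $u_2=x_0+\bar y$ is $C^{1,2}$ in $O$, takes values in $J$, and has $\sigma_-(u_2)\ge0$. Near $E$ it satisfies $\sigma_-(u_2)\ge c'$ and $m+c'\mathbf e\le u_2\le M-c'\mathbf e$ for some $c'>0$.

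Since $Hu_2$ is bounded on $O$, the function $u''=(1-\lambda)u'+\lambda u_2$ has $\sigma_+(u'')\ge c/8$ there for small $\lambda>0$. Hence $u''\in S$, $E\subset U(u'')$, and $u''$ is $C^{1,2}$ in $O\setminus E$. Lemma 3.4 with $F=E$ completes the proof. ∎

## 4 Exact duality in differential inclusions of parabolic type

We return to the general setting (A1), (A2). For $x\in L^1(D)$ and $\xi\in\mathcal X$, put
$$\langle Hx,\xi\rangle=-\int_Dx(\xi_t+L\xi)\,dz-\int_G\alpha\,\xi(0,\tau)\,d\tau.$$
Call $x$ a *generalized solution* if $x\in\overline J$ a.e. and, for every nonnegative $\xi\in\mathcal X$,
$$\langle Hx,\xi\rangle\ge\int_D\ell(x)\xi\quad\text{for every affine }\ell\le\varphi\text{ on }J,\tag{11}$$
with the reverse inequality for every affine $\ell\ge\psi$. Classical solutions are generalized solutions. In general $x$ may be unbounded and $Hx$ may have a singular part.

**Theorem 4.1** *Assume (A1), (A2), and suppose that a classical solution $x_0$ exists. For every generalized solution $x$ with $I(x)<\infty$, there are classical solutions $x_k$ with $x_k\to x$ in $L^1(D)$ and $I(x_k)\to I(x)$.*

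*Proof* We make successive approximations. In each, the approximating functions are uniformly bounded or lie between $x_0$ and $x$. Hence $I$ converges by dominated convergence.

Replacing $x$ by $(1-s)x_0+sx$ with $s\uparrow1$, we may assume that $x$ and $x_0$ take values in a closed interval contained in $J$. The case where $J$ is a point is trivial. If $\varphi$ and $\psi$ are both infinite, we truncate $x$, mollify it, and join it to $x_0$ by a cut-off.

By symmetry we may now assume that $\varphi$ is finite. By (11), $Hx$ is locally a measure and $Hx\ge\varphi(x)$. Fix an affine $\ell\le\varphi$, and let $h$ solve $Hh=\ell(h)$ with the data (3). Testing (11) with solutions of the adjoint linear equation having nonnegative sources in $C_c^\infty(D)$ gives $x\ge h$.

If $\psi$ is also finite, the same argument gives a continuous upper bound with the data (3). Then $x$ and $Hx$ are bounded, and $x$ is a strong solution. If $\varphi=\psi$, then $x=x_0$. Otherwise Theorem 3.1 applies on a compact subinterval of $J$.

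It remains to treat $\psi=+\infty$. We first approximate $x$ by bounded supersolutions of $Hx=\varphi(x)$, each lying above a continuous function with the data (3). This is needed only when $J$ is unbounded above. If $\int^\infty dr/\max\{\varphi,1\}=\infty$, take $\min\{x,Y_k(t)\}$, where $Y_k'=\max\{\varphi(Y_k),1\}$ and $Y_k(0)=k$.

Otherwise $\varphi$ is superlinear. Let $C$ bound $|x_0|$ and $|\varphi(x_0)|$, and fix $s\in(0,1)$. There are arbitrarily large $Y$ with
$$\varphi(sY+2C)\le s\varphi(Y-C),$$
since iterating the opposite inequality would give $\varphi(r)=O(r)$. For such $Y$ define
$$\Theta(r)=sr\quad(r\le Y),\qquad\Theta'(r)=\frac{\varphi(\Theta(r)+2C)}{\varphi(r-C)}\quad(r>Y).$$
For $r\ge Y$, the integral of $1/\varphi$ from $\Theta+2C$ to $r-C$ is a positive constant. Thus $\Theta$ is bounded above and $\Theta+2C<r-C$. It is concave, because $\Theta'(Y+)\le s$ and
$$(\log\Theta')'=\frac{\varphi'(\Theta+2C)-\varphi'(r-C)}{\varphi(r-C)}\le0.$$
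For $\tilde x=x_0+\Theta(x-x_0)$, Kato's inequality gives
$$H\tilde x\ge(1-\Theta')\varphi(x_0)+\Theta'\varphi(x)\ge\varphi(\tilde x).$$
Where $x-x_0\le Y$, the last inequality is convexity. Elsewhere the middle expression is at least $\varphi(\Theta+2C)-C\ge\varphi(\Theta+C)$, since $\varphi'\ge1$ for large arguments. The function $\tilde x$ is bounded and lies above $x_0+\Theta(h-x_0)$. It tends to $x$ as $Y\to\infty$ and then $s\to1$.

We may therefore assume that $x$ and $x_0$ take values in a compact interval $[m,M]\subset J$. Apply Lemma 2.1 with $\underline u=m$, $\overline u=x$ and $f=k\ge|\varphi(m)|$. It gives strong solutions $u_k\le x$ such that, for $0\le\xi\in C_c^\infty(D)$,
$$k\int_{\{u_k<x\}}\xi\le\int_D\big(Hu_k-\varphi(u_k)\big)\xi\le C(\xi).$$
Hence $u_k\to x$ in measure. For fixed $k$, replace $\psi$ by a continuous function of $t$ that exceeds $Hu_k$, $Hx_0$ and $\max_{[m,M]}\varphi$ by at least $1$. Theorem 3.1 now applies. ∎

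**Theorem 4.2** *Assume (A1), (A2). If problem (1)–(3) has at least one classical solution, then*
$$\inf I=\sup I_*.$$
*This common value is the minimum of $I$ over generalized solutions.*

*Proof* We show first that whenever $d=\sup I_*<\infty$, there is a generalized solution with $I(x)\le d$. For $h\in C(\overline D)$, let $V(h)$ be the dual value with $g^*(u^*,z)$ replaced by $g^*(u^*+h,z)$. By (A2), $g^*$ is finite and continuous. The function $V$ is concave, $V(0)=d$, and $V(h)\ge-\int g^*(h,z)$. It is therefore finite and continuous. So there is a measure $\mathfrak m$ on $\overline D$ with $V(h)\le d-\int h\,d\mathfrak m$.

Writing $k=u^*+h$ and $q=Lx^*+x_t^*-u^*$, we obtain
$$\Big[\int_D\Omega_a(q,x^*)-\int_Gx^*(0,\tau)\alpha-\int u^*d\mathfrak m\Big]+\Big[\int k\,d\mathfrak m-\int_Dg^*(k,z)\Big]\le d\tag{12}$$
for all $x^*,u^*,k$. By Rockafellar's theorem [14], the supremum of the second bracket over $k\in C(\overline D)$ equals $I(x)$ if $\mathfrak m=x\,dz$, and is infinite if $\mathfrak m$ is not absolutely continuous. Taking $x^*=u^*=0$, we conclude that $\mathfrak m=x\,dz$ with $I(x)\le d$.

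The first bracket in (12) is positively homogeneous in $(x^*,u^*)$, so it is never positive. With $x^*=0$ this gives $x\in\overline J$ a.e. Now let $\ell(r)=\ell_0+\ell_1r\le\varphi(r)$ on $J$ and $0\le\xi\in\mathcal X$. Take $x^*=-\xi$, and choose $u^*$ so that $q=\ell_1\xi$. Then $\Omega_a(q,x^*)\ge\ell_0\xi$, and (11) follows. The inequality for $\psi$ is obtained in the same way.

Theorem 4.1 and (5) now give $\inf I\le I(x)\le\sup I_*\le\inf I$. By Theorem 4.1 again, no generalized solution has smaller cost. ∎

**Remark 4.1** Under the assumptions of Theorem 4.2, a classical solution is optimal if and only if the two nonnegative integrals in (5) can be made arbitrarily small simultaneously. This is a converse to the sufficient conditions of [1]. We do not assert that the dual supremum is attained.

**Remark 4.2** Assumption (A1) excludes mappings whose values shrink to a point, or fail to be Lipschitz, at an endpoint belonging to the domain. We make no claim about those mappings.

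For one-sided inclusions without state constraints, the occurrence of a gap can be described completely.

**Theorem 4.3** *Assume (A2), and let $a(r)=(-\infty,-\varphi(r)]$ with $\varphi:R\to R$ convex. Let $T$ be the maximal existence time of the classical solution of $Hx=\varphi(x)$ with initial value $\alpha$ and zero lateral values. Then $\inf I>\sup I_*$ if and only if $T\le1$ and a generalized solution of finite cost exists. In that case the gap is infinite.*

*Proof* If $T>1$, Theorem 4.2 applies. If $T\le1$, the solution of the equation is unbounded above. By comparison, (2), (3) has no classical solution, so $\inf I=\infty$. If $\sup I_*<\infty$, the proof of Theorem 4.2 gives a generalized solution of finite cost.

Conversely, let $x$ be such a solution. Fix an affine $\ell\le\varphi$ and $0\le\xi\in\mathcal X$. For cut-offs $\chi\in C_c^\infty(D)$, (11) gives
$$\langle Hx,\xi\rangle-\int\ell(x)\xi\ge\langle Hx,\chi\xi\rangle-\int\ell(x)\chi\xi\ge\int(\varphi-\ell)(x)\chi\xi.$$
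Letting $\chi\uparrow1$ yields $\langle Hx,\xi\rangle\ge\int\varphi(x)\xi$. If $I_*(x^*,u^*)>-\infty$, then $\xi=-x^*\ge0$ and $\Omega_a(q,x^*)\le-xq+\varphi(x)\xi$. Hence $I_*(x^*,u^*)\le I(x)$. ∎

We finish with three examples.

**Example 4.1 (a rigid region).** Let $G=(0,1)$, and consider
$$x_t-x_{\tau\tau}=16\pi^2x+f,\qquad0\le f\le300,\qquad|x|\le1,$$
$$\alpha(\tau)=\cos4\pi\tau-s^3,\qquad s=\big(4|\tau-\tfrac12|-1\big)_+.$$
The stationary function $x_0=\alpha$ is a classical solution, with $f=96s+16\pi^2s^3$.

Any strong solution satisfies $x\ge x_0=-1$ at $\tau=1/4$ and $\tau=3/4$. By comparison, $x\ge x_0$ between these lines. It also satisfies $x\le x_0=1$ at $\tau=1/2$. The strong maximum principle forces $x=x_0$ and $f=0$ in the whole strip $1/4\le\tau\le3/4$. Outside the strip both slacks of $x_0$ are positive, so $\Gamma$ is exactly this strip. Neither the state constraints nor the control constraints can be satisfied strictly, yet Theorem 4.2 applies.

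**Example 4.2 (feasibility cannot be dropped).** Let $G$ be a ball in $R^3$, and take $L=\Delta$, $\varphi(r)=|r|^7$ and $g=r^2$. By [15], there is a radial $\alpha\ge0$ whose solution blows up at a finite time $T$, while the solutions with data $s\alpha$, $0<s<1$, are global. After rescaling the ball, $T<1$.

As in [16], these global solutions increase to a weak solution $x$ of the equation with $\int_Dx^7\mathbf e<\infty$. Since $\mathbf e^{-2/5}$ is integrable, Hölder's inequality gives $I(x)<\infty$. By Theorem 4.3, $\sup I_*<\inf I=\infty$. The gap is caused by blow-up that is not complete in the sense of [17].

**Example 4.3 (systems).** Problem (1)–(3) and its dual are posed in [1] for vector states as well. Let $G=(0,1)$ and $\lambda=\pi^2+\pi$. Consider the polyhedral inclusion
$$Hx_1=\lambda x_1+\pi x_2,\qquad Hx_2=\lambda x_2-\pi x_1+f,\qquad f\ge0,\qquad x_1\le e^\pi,$$
with $H=\partial_t-\partial_\tau^2$ and $\alpha=(-\sin\pi\tau,0)$. Put
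$$x^0=e^{\pi t}\sin\pi\tau\,(-\cos\pi t,\ \sin\pi t),\qquad x^1=x^0+e^{\pi t}\sin\pi\tau\,(\sin\pi t,\ \cos\pi t).$$
Both functions solve the equations with $f=0$. Both satisfy the state constraint, since $e^{\pi t}(\sin\pi t-\cos\pi t)$ increases to $e^\pi$ on $[0,1]$. Their initial values are $\alpha$ and $\alpha+(0,\sin\pi\tau)$. Take $g(r,z)=|r-x^1(z)|^2$.

Let $x$ be a classical solution and $y=x-x^0$. The function
$$w=e^{-\lambda t}\big(y_1\cos\pi(1-t)+y_2\sin\pi(1-t)\big)$$
has zero initial and lateral values, and $Hw=e^{-\lambda t}f\sin\pi(1-t)\ge0$. The state constraint gives $w(1,1/2)\le0$. Hence $w=0$, $f=0$ and $x=x^0$. Therefore
$$\inf I=I(x^0)=\frac{e^{2\pi}-1}{4\pi}.$$

If $I_*(x^*,u^*)>-\infty$, then $x_2^*\le0$, because $f$ is unbounded above. Integration by parts against $x^1$ gives
$$I_*(x^*,u^*)\le I(x^1)+\int_0^1x_2^*(0,\tau)\sin\pi\tau\,d\tau\le0.$$
Since $I_*(0,0)=0$, we have $\sup I_*=0$. Both problems have smooth optimal solutions, and their values differ. Thus Theorem 4.2 does not extend to states in $R^2$.
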